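\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,bm}

\def\vv{{\bm{v}}}
\def\vw{{\bm{w}}}
\def\vx{{\bm{x}}}
\def\vy{{\bm{y}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newtheorem{assumption}{Assumption}
\newtheorem{OpenProblem}{Open Problem}

\begin{document}
\title{The feature-diversity bound from one supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Laakom, Raitoharju, Iosifidis and Gabbouj bounded the estimation error of a
two-layer neural network under the squared loss in terms of the diversity of
its hidden features. Their proof imports three results on Rademacher
complexity, which rest on separate arguments for symmetrization, contraction
and concentration. We give a short, self-contained proof in which one
supermartingale replaces these three arguments. It needs no ghost sample and
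no union bound, and it yields the full theorem, with $\log(1/\delta)$ in
place of $\log(2/\delta)$. The same proof covers binary classification and
multivariate regression.
\end{abstract}

\section{Introduction}
A neural network predicts from features that it learns, and experiments
suggest that it overfits less when these features are not redundant
\cite{cogswell,wld}. The simplest model in which to study this has one hidden
layer:
\begin{equation}\label{eq:net}
f(\vx)=\sum_{m=1}^M v_m\phi_m(\vx),\qquad \phi_m(\vx)=\rho(\vw_m^T\vx),
\end{equation}
where $\rho$ is the activation function and $\phi_1,\dots,\phi_M$ are the
features. For this model, Laakom et al.\ \cite[Theorem~1]{laakom} proved a
bound on the estimation error that is of order $N^{-1/2}$ in the sample size,
does not involve the input dimension, and decreases as the average distance
between the features grows.

Their proof uses five lemmas. Two bound the output and the loss. The other
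three are quoted from \cite{bm,xie} and carry all of the probabilistic work.
Even in its economical textbook form \cite[Chapter~26]{ssbd}, this work
consists of three different arguments. A martingale shows that the largest
deviation between true and empirical risk is close to its mean (McDiarmid's
inequality). A second, ``ghost'' sample introduces random signs into that
mean (symmetrization). An induction over the signs then removes the
nonlinearities (contraction).

\medskip\noindent
\textbf{Our contributions:} We observe that the inductive step of the
contraction argument does not need the signs to be present already: it can be
applied to any centered summand, and it creates the sign itself. The
intermediate quantities of the induction then form a supermartingale that
ends at the deviation we want to bound, so the same induction gives the tail
estimate. In summary:
\begin{itemize}
\item We prove the main theorem of \cite{laakom}, under the same hypotheses
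and with no loss in the constants (Theorem~\ref{thm:main}). The proof applies
one comparison, Lemma~\ref{lem:compare}, first to the loss and then to the
activation. Beyond calculus, it assumes only the inequalities of Jensen,
Cauchy--Schwarz and Markov.
\item We obtain the bounds for binary classification and multivariate
regression from the same argument (Theorems~\ref{thm:lip}
and~\ref{thm:multi}).
\end{itemize}

\noindent
\textbf{Outline of the paper:} Section~\ref{sec:pre} fixes the notation.
Section~\ref{sec:main} contains the proof and relates it to earlier work.
Section~\ref{sec:ext} treats other losses, and Section~\ref{sec:disc}
examines how much the bound can gain from diversity.

\section{Preliminaries}\label{sec:pre}
Let $(\vx_1,y_1),\dots,(\vx_N,y_N)$ be independent draws from a distribution
$\mathcal{Q}$ whose inputs lie in a set $\mathcal{X}\subseteq\mathbb{R}^D$.
For a loss $l$, the empirical and expected risks are
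\begin{equation}
\hat L(f)=\frac1N\sum_{i=1}^N l(f(\vx_i),y_i),\qquad
L(f)=\E_{(\vx,y)\sim\mathcal{Q}}\,l(f(\vx),y).
\end{equation}
Let $\hat f$ and $f^*$ minimize $\hat L$ and $L$, respectively, over a fixed
class $\F$. The estimation error is $L(\hat f)-L(f^*)$. Throughout,
$\delta\in(0,1)$, and $\sigma,\sigma_i,\sigma_i'$ are independent uniform
signs in $\{-1,1\}$, independent of the data.

We need one classical fact about a single random variable, and we include its
usual proof \cite[Lemma~2.2]{blm}.

\begin{lemma}[Hoeffding \cite{hoeffding}]\label{lem:hoeffding}
If $X$ takes values in an interval of length $2B$, then
$\E e^{\lambda X}\le e^{\lambda\E X+\lambda^2B^2/2}$ for all $\lambda>0$.
\end{lemma}
\begin{proof}
The function $\psi(\lambda)=\log\E e^{\lambda X}$ has $\psi(0)=0$ and
$\psi'(0)=\E X$. Its second derivative is the variance of $X$ under the law
reweighted by $e^{\lambda X}$. This is at most $B^2$, since $X$ is within $B$
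of the midpoint of the interval. Integrate twice. \qed
\end{proof}

Diversity enters through the following condition from \cite{laakom}, in which
$M\ge2$ and the sum runs over ordered pairs.

\begin{assumption}\label{ass:div}
For every network in $\F$ and every $\vx\in\mathcal{X}$,
\begin{equation}
\frac{1}{2M(M-1)}\sum_{m\ne n}\big(\phi_m(\vx)-\phi_n(\vx)\big)^2\ge d_{min}^2 .
\end{equation}
\end{assumption}
When $d_{min}>0$ this restricts the class: it excludes, for example, a
network whose hidden units all coincide.

\section{One supermartingale suffices}\label{sec:main}
We work in the setting of \cite{laakom}:
\begin{itemize}
\item The activation $\rho$ is nonnegative and $L_\rho$-Lipschitz.
\item The data obey $\|\vx\|_2\le C_1$ and $|y|\le C_2$.
\item $\F$ is any nonempty class of networks \eqref{eq:net} with
$\|\vw_m\|_2\le C_3$ and $\|\vv\|_\infty\le C_4$ for which
Assumption~\ref{ass:div} holds.
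\item The loss is $l(f(\vx),y)=\frac12(f(\vx)-y)^2$.
\end{itemize}
The constants are also those of \cite{laakom}, where $\rho(0)$ is written
$\phi(0)$:
\begin{gather*}
C_5=L_\rho C_1C_3+\rho(0),\qquad
A=4MC_4\big(2L_\rho C_1C_3+\rho(0)\big),\\
\J=C_4^2\big(MC_5^2+M(M-1)(C_5^2-d_{min}^2)\big).
\end{gather*}
We first bound the output, then prove the comparison, and finally apply the
comparison twice. The output bound is Lemma~4 of \cite{laakom}. It is the
only place where diversity is used, and it reduces to the pairwise formula
for a variance.

\begin{lemma}\label{lem:output}
For all $f\in\F$ and $\vx\in\mathcal{X}$, we have $|f(\vx)|\le\sqrt{\J}$.
\end{lemma}
\begin{proof}
Since $0\le\phi_m\le C_5$,
\begin{equation}\label{eq:var}
\Big(\sum_m\phi_m\Big)^2
=M\sum_m\phi_m^2-\frac12\sum_{m\ne n}(\phi_m-\phi_n)^2
\le M^2C_5^2-M(M-1)d_{min}^2 .
\end{equation}
Hence $|f|\le C_4\sum_m\phi_m\le\sqrt{\J}$. \qed
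\end{proof}

The next lemma replaces a family of functions $h_t$ by any family $u_t$ with
larger increments.

\begin{lemma}\label{lem:compare}
Let $Z,Z_1,\dots,Z_N$ be i.i.d., and let $B>0$. Let $h_t,u_t$ be uniformly
bounded measurable real functions, indexed by a nonempty countable set, such
that $|h_t|\le B$ and $|h_s-h_t|\le|u_s-u_t|$ pointwise for all $s,t$. Put
\[
G=\sup_t\sum_{i=1}^N\big(\E h_t(Z)-h_t(Z_i)\big),\qquad
R=2\,\E\sup_t\sum_{i=1}^N\sigma_iu_t(Z_i).
\]
Then $\E G\le R$, and $G\le R+B\sqrt{2N\log(1/\delta)}$ with probability at
least $1-\delta$.
\end{lemma}
\begin{proof}
Abbreviate $h_t(Z)$ and $u_t(Z)$ to $h_t$ and $u_t$. For any bounded family
of numbers $a_t$, splitting $a_t$ into halves gives
\begin{align}
\E\sup_t\big[a_t+\E h_t-h_t\big]
&\le\sup_s\E\Big[\frac{a_s}2+h_s\Big]+\E\sup_t\Big[\frac{a_t}2-h_t\Big]\notag\\
&\le\E\sup_{s,t}\Big[\frac{a_s+a_t}2+h_s-h_t\Big]\notag\\
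&\le\E\sup_{s,t}\Big[\frac{a_s+a_t}2+u_s-u_t\Big]
=\E\sup_t\big[a_t+2\sigma u_t\big].\label{eq:step}
\end{align}
The second inequality is $\sup\E\le\E\sup$. For the third, use
$h_s-h_t\le|u_s-u_t|$, and drop the absolute value because $s$ and $t$ can be
exchanged. The equality is the average over the two values of $\sigma$.

For $0\le k\le N$, let $\E_k$ denote expectation given $Z_1,\dots,Z_k$, and
set
\begin{equation}\label{eq:potential}
G_k=\E_k\sup_t\Big[\sum_{i\le k}\big(\E h_t-h_t(Z_i)\big)
+2\sum_{i>k}\sigma_iu_t(Z_i)\Big].
\end{equation}
Thus $G_0=R$ and $G_N=G$. For $k\ge1$, condition on all variables of index
$i\ne k$ and apply \eqref{eq:step}, with $a_t$ the sum of the corresponding
terms in \eqref{eq:potential}. Averaging over those with $i>k$ gives
$\E_{k-1}G_k\le G_{k-1}$. So $(G_k)$ is a supermartingale, and $\E G\le R$.

Changing $Z_k$ alone changes each $h_t(Z_k)$, and hence $G_k$, by at most
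$2B$. Lemma~\ref{lem:hoeffding} therefore gives
$\E_{k-1}e^{\lambda G_k}\le e^{\lambda G_{k-1}+\lambda^2B^2/2}$ for
$\lambda>0$, and by iteration
\begin{equation}\label{eq:mgf}
\E e^{\lambda G}\le e^{\lambda R+N\lambda^2B^2/2}.
\end{equation}
Markov's inequality with $\lambda=r/(NB^2)$ yields
$\mathbb{P}(G>R+r)\le e^{-r^2/(2NB^2)}$, which equals $\delta$ for
$r=B\sqrt{2N\log(1/\delta)}$. \qed
\end{proof}

Below, the index $t$ is a vector of weights, and every expression under a
supremum is continuous in it. Restricting to a countable dense set of weights
changes none of the suprema, so Lemma~\ref{lem:compare} applies.

\begin{theorem}\label{thm:main}
In the setting above, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
L(\hat f)-L(f^*)\le\big(\sqrt{\J}+C_2\big)\frac{A}{\sqrt N}
+\frac12\big(\sqrt{\J}+C_2\big)^2\sqrt{\frac{2\log(1/\delta)}{N}} .
\end{equation}
\end{theorem}
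\begin{proof}
\emph{The loss.} Let $K=\sqrt{\J}+C_2$ and $B=K^2/2$. By
Lemma~\ref{lem:output}, $|f(\vx)-y|\le K$, so the loss lies in $[0,B]$ and is
$K$-Lipschitz in the prediction. If $K=0$ there is nothing to prove.
Otherwise, apply Lemma~\ref{lem:compare} to $Z_i=(\vx_i,y_i)$ with
\[
h_f(\vx,y)=l(f(\vx),y)-l(f^*(\vx),y),\qquad u_f(\vx,y)=Kf(\vx).
\]
Since $\sum_i h_{\hat f}(Z_i)\le0$, we obtain, with probability at least
$1-\delta$,
\[
N\big(L(\hat f)-L(f^*)\big)\le G\le R+B\sqrt{2N\log(1/\delta)} .
\]
It remains to show that $R\le KA\sqrt N$.

\emph{The activation.} For $\|\vw\|_2\le C_3$, let
$S_{\vw}=\sum_i\sigma_i\rho(\vw^T\vx_i)$. Apply the expectation bound of
Lemma~\ref{lem:compare} to the pairs $(\vx_i,\sigma_i)$, with the mean-zero
functions $h_{\vw}(\vx,\sigma)=-\sigma\rho(\vw^T\vx)$ and with
$u_{\vw}(\vx,\sigma)=L_\rho\vw^T\vx$. This gives
\[
\E\sup_{\vw}S_{\vw}\le2L_\rho C_3\,\E\Big\|\sum_i\sigma_i'\vx_i\Big\|_2
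\le2L_\rho C_1C_3\sqrt N,
\]
because $\E\|\sum_i\sigma_i'\vx_i\|_2^2=\sum_i\E\|\vx_i\|_2^2\le NC_1^2$.
In the same way, $\E|S_{\bm0}|\le\rho(0)\sqrt N$. Now
$|S_{\vw}|\le|S_{\bm0}|+\sup S-\inf S$, and the processes $S$ and $-S$ have
the same law. Therefore
\begin{align*}
R=2K\,\E\sup_{f\in\F}\sum_mv_mS_{\vw_m}
&\le2KMC_4\Big(\E|S_{\bm0}|+2\,\E\sup_{\vw}S_{\vw}\Big)\\
&\le2KMC_4\big(\rho(0)+4L_\rho C_1C_3\big)\sqrt N\le KA\sqrt N,
\end{align*}
as required. \qed
\end{proof}

Theorem~1 of \cite{laakom} is \eqref{eq:main} with the larger quantity
$\log(2/\delta)$ in place of $\log(1/\delta)$, so it follows at once.

\subsection*{Connection to prior studies}
The proof in \cite{laakom} follows the plan of Xie, Deng and Xing \cite{xie},
who measured diversity by the angles between weight vectors. Both use the
Rademacher risk bound of Bartlett and Mendelson \cite{bm}, which combines
McDiarmid's inequality \cite{mcdiarmid} with symmetrization. Both also rely
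on two forms of the Ledoux--Talagrand contraction principle \cite{lt}: one
without absolute values for the loss, and one with absolute values for the
activation. We keep from these works the output bound, the reduction to a
single neuron and the second-moment estimate for linear functions.

The statement of Lemma~\ref{lem:compare} is not new, since it follows by
combining the three classical inequalities. Our contribution is the direct
proof, and its parts have the following sources. The exchange of $s$ and $t$
in \eqref{eq:step} is the device of Meir and Zhang's proof of contraction
\cite{mz}; see also Maurer \cite{maurer}. There, the two indices come from
the two values of a sign that symmetrization has supplied. Here, they come
from the two terms of $\E h_t-h_t$, which is why no symmetrization step is
needed. Potentials that join an observed past to a randomly signed future, as
\eqref{eq:potential} does, were used to design online algorithms by
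Cesa-Bianchi and Shamir \cite{cbs} and by Rakhlin, Shamir and Sridharan
\cite{rss}. The passage to \eqref{eq:mgf} is the exponential-moment method of
Hoeffding and Azuma \cite{hoeffding,azuma}. McDiarmid's inequality applies
that method to the martingale $\E_kG$, which starts at the unknown number
$\E G$ and leaves it to be estimated separately. The sequence
\eqref{eq:potential} starts at $R$, so that second task does not arise.

Khribch and Ch\'erief-Abdellatif \cite{kca} recently obtained a contraction
principle that also avoids symmetrization. It concerns a different setting,
that of centered scalar coefficients under a given tail bound, and it is
based on the convex order.

\section{Extensions}\label{sec:ext}
We now recover three further bounds of \cite{laakom}. We do not treat its
multi-layer and multi-class bounds.

\subsection{Binary classification}
Only the range and the Lipschitz constant of the squared loss were used
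above.

\begin{theorem}\label{thm:lip}
Suppose that, for every label $y$, the loss $l(\cdot,y)$ is $K$-Lipschitz on
$[-\sqrt{\J},\sqrt{\J}]$ and maps this interval into $[0,B]$. Then, with
probability at least $1-\delta$,
\[
L(\hat f)-L(f^*)\le\frac{KA}{\sqrt N}+B\sqrt{\frac{2\log(1/\delta)}{N}} .
\]
\end{theorem}
\begin{proof}
Use these values of $K$ and $B$ in the proof of Theorem~\ref{thm:main}. \qed
\end{proof}

For $y\in\{-1,1\}$, the hinge loss allows $K=1$ and $B=1+\sqrt{\J}$. The
logistic loss allows $K=1/(1+e^{-\sqrt{\J}})$ and $B=\log(1+e^{\sqrt{\J}})$.
These choices give Theorems~2 and~3 of \cite{laakom}, where we read the
exponent $\sqrt{-\J}$ printed in the latter as $-\sqrt{\J}$.

\subsection{Multiple outputs}
Let the network have $q$ outputs that share the hidden layer. Suppose that
all output weights are at most $C_4$ in absolute value, that
$\|\vy\|_\infty\le C_2$, and that the loss is $\frac12\|f(\vx)-\vy\|_2^2$.

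\begin{theorem}\label{thm:multi}
With probability at least $1-\delta$, the estimation error is at most $q$
times the right-hand side of \eqref{eq:main}.
\end{theorem}
\begin{proof}
Take $K$ and $B$ from the proof of Theorem~\ref{thm:main}, and let $G^{(j)}$
be the variable $G$ of that proof for the $j$-th output. Then
$N(L(\hat f)-L(f^*))\le\sum_jG^{(j)}$. Each $G^{(j)}$ satisfies
\eqref{eq:mgf} with $KA\sqrt N$ in place of $R$. By convexity of the
exponential, so does their average. Apply Markov's inequality to the average
as before. \qed
\end{proof}
This gives Theorem~5 of \cite{laakom}, with no union bound over the outputs.

\section{Discussion and open problems}\label{sec:disc}
The proof separates the two parts of the feature-diversity bound. The rate
comes from the one-sample inequality \eqref{eq:step}, which does not involve
diversity. The dependence on $d_{min}$ comes from the identity in
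\eqref{eq:var}.

That identity also limits the possible gain. Write $s=\sum_m\phi_m$. Since
$\phi_m^2\le C_5\phi_m$,
\[
M(M-1)d_{min}^2\le M\sum_m\phi_m^2-s^2\le s(MC_5-s)\le\tfrac14M^2C_5^2 .
\]
Thus $\frac34(MC_4C_5)^2\le\J\le(MC_4C_5)^2$. With the other constants fixed,
the right-hand side of \eqref{eq:main} is therefore at least three quarters
of its value at $d_{min}=0$. This is a limitation of the bound, and it leaves
room for a larger effect under other hypotheses.

\begin{OpenProblem}
Which conditions on the diversity of the features reduce the worst-case
estimation error by a factor that grows with the width $M$?
\end{OpenProblem}

\end{document}
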